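# Minimax Regret in Multi-Bidder Multi-Item Auctions via a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

We revisit the sale of several items to several bidders with additive values, where the seller knows only that each value lies between zero and a given upper bound. Koçyiğit, Kuhn and Rujeerapaiboon showed that separate second price auctions with random reserve prices minimize the worst-case regret among all dominant strategy incentive compatible and ex-post individually rational mechanisms. We give a short, self-contained proof of this theorem for any number of bidders and items and for possibly asymmetric upper bounds. We let a bidder's values decrease harmonically and rescale his utility so that each payment is at most the difference of two consecutive utilities. The lower bound on the regret then follows from a telescoping sum. The proof uses no duality theorem, envelope formula or virtual values, and it invokes no earlier result on auctions or pricing.

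*Key words:* multi-item auctions, robust mechanism design, minimax regret, elementary proofs

## 1. Introduction

Consider a seller who offers $J$ items to $I$ bidders with quasilinear, additive preferences. She has no prior over their values and knows only that bidder $i$ values item $j$ somewhere between $0$ and $\overline v^i_j$. Her regret is the amount by which her revenue falls short of what she could collect if she observed all values. She seeks a dominant strategy incentive compatible and ex-post individually rational mechanism whose worst-case regret is as small as possible.

Bergemann and Schlag (2008) solve this problem for one bidder and one item by a random posted price. Koçyiğit et al. (2022) show that a single bidder should be offered each of several items separately at such a price. The general case is the main theorem of Koçyiğit et al. (2024, Theorem 4): separate second price auctions with random reserve prices are optimal, and the minimax regret is $\frac1e\sum_j\max_i\overline v^i_j$.

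The difficulty lies in showing that no mechanism does better, and we know of two proofs. Koçyiğit et al. (2024) discretize the problem, dualize the resulting linear program and assemble a dual solution from single-bidder solutions. They import the feasibility and the asymptotic value of these solutions from Koçyiğit et al. (2022). Zhang (2022) gives the simpler proof, and his work is the closest to ours. He constructs a worst-case distribution in which each item is valued only by one bidder with the largest upper bound. Different bidders are independent, and each bidder's values are comonotonic with equal-revenue marginals. He then bounds the revenue by adapting the approach of Myerson (1981), which rests on the envelope formula for payments and on virtual values. His theorem also covers non-direct mechanisms and Bayes–Nash equilibria, which we do not consider. For one bidder and one item, Hartline (2026, Proposition 2.3) presents a very short argument, but it starts from Myerson's representation of mechanisms as mixtures of posted prices.

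This paper shows that neither linear programming nor any characterization of incentive compatible mechanisms is needed. Its contributions are as follows.

(i) We bound the total payment of a bidder whose value profile runs through the multiples $\min\{1,n/k\}$, $k=1,\dots,N$, of a fixed vector. The proof consists of one incentive constraint and one telescoping sum (Lemma 1).

(ii) We deduce the full theorem by taking an unweighted average over finitely many scenarios (Theorem 1). In the lower bound, the mechanism is never differentiated or integrated, and we need not even know that it is monotone. The only limit taken is that of an explicit sequence of numbers.

Several ingredients are borrowed. Assigning each item to a bidder with the largest upper bound, and then scaling the bidders' profiles independently, is the construction of Zhang (2022) and Koçyiğit et al. (2024). Our upper bound is their argument, which goes back to Bergemann and Schlag (2008). Values proportional to $1/k$ form the familiar discrete equal-revenue example. Adding adjacent incentive constraints is standard in discrete screening (see, *e.g.*, Vohra 2011) and also underlies the dual solution of Koçyiğit et al. (2024). Reading the reciprocal of a value as a marginal utility of money is classical as well (see, *e.g.*, Tirole 1988, Chapter 2). The simplification comes from using a grid that is equally spaced in this reciprocal and rescaling utility accordingly. All scenarios then carry the same weight, and the incentive constraints telescope exactly.

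**Notation.** Superscripts refer to bidders, subscripts refer to items, and tildes mark random variables. We write $\boldsymbol v\cdot\boldsymbol w$ for the inner product, $|\boldsymbol w|$ for the sum of the entries of a non-negative vector, and $x^+=\max\{x,0\}$. The indicator of a statement $\mathcal E$ is $\mathbb 1_{\mathcal E}$. A maximum over no bidders is zero.

## 2. Problem Formulation

Let $\mathcal I=\{1,\dots,I\}$ and $\mathcal J=\{1,\dots,J\}$ index the bidders and the items, and fix upper bounds $\overline v^i_j>0$. The value profile $\boldsymbol v^i$ of bidder $i$ lies in $\mathcal V^i=\times_{j\in\mathcal J}[0,\overline v^i_j]$, and a scenario is an element $\boldsymbol v$ of $\mathcal V=\times_{i\in\mathcal I}\mathcal V^i$. We set

$$\overline v^\star_j=\max_{i\in\mathcal I}\overline v^i_j\qquad\text{and}\qquad S=\sum_{j\in\mathcal J}\overline v^\star_j .$$

A mechanism is a pair of Borel functions $\boldsymbol q:\mathcal V\to\mathbb R_+^{I\times J}$ and $\boldsymbol m:\mathcal V\to\mathbb R^I$. If $\boldsymbol v$ is reported, then bidder $i$ obtains item $j$ with probability $q^i_j(\boldsymbol v)$ and pays $m^i(\boldsymbol v)$, which may be negative. The mechanism is *feasible* if, for all $i\in\mathcal I$, $j\in\mathcal J$, $\boldsymbol v\in\mathcal V$ and $\boldsymbol w^i\in\mathcal V^i$,

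$$\boldsymbol v^i\cdot\boldsymbol q^i(\boldsymbol v)-m^i(\boldsymbol v)\ \ge\ \boldsymbol v^i\cdot\boldsymbol q^i(\boldsymbol w^i,\boldsymbol v^{-i})-m^i(\boldsymbol w^i,\boldsymbol v^{-i}),\tag{IC}$$

$$\boldsymbol v^i\cdot\boldsymbol q^i(\boldsymbol v)-m^i(\boldsymbol v)\ \ge\ 0,\tag{IR}$$

$$\sum_{\ell\in\mathcal I}q^\ell_j(\boldsymbol v)\ \le\ 1.\tag{Inv}$$

With $\mathcal X$ denoting the set of feasible mechanisms, the seller's problem is

$$z^\star=\inf_{(\boldsymbol q,\boldsymbol m)\in\mathcal X}\mathrm{Reg}(\boldsymbol q,\boldsymbol m),\qquad \mathrm{Reg}(\boldsymbol q,\boldsymbol m)=\sup_{\boldsymbol v\in\mathcal V}\Big[\sum_{j\in\mathcal J}\max_{i\in\mathcal I}v^i_j-\sum_{i\in\mathcal I}m^i(\boldsymbol v)\Big].\tag{MDP}$$

## 3. Single-Bidder Pricing Problems

We first assume that $I=1$ and drop the bidder's index. For integers $1\le n\le N$, define the scaling factors

$$s_k=\min\{1,n/k\},\qquad k=1,\dots,N.\tag{1}$$

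Given a profile $\boldsymbol w$, we call $s_k\boldsymbol w$ the bidder's $k$-th type. The following lemma says that all $N$ types together pay no more than the items are worth to the first $n$ types.

**Lemma 1.** *If $I=1$, then every feasible mechanism $(\boldsymbol q,m)$ and every $\boldsymbol w\in\mathcal V$ satisfy*

$$\sum_{k=1}^N m(s_k\boldsymbol w)\le n|\boldsymbol w|.$$

*Proof.* Put $x_k=\boldsymbol w\cdot\boldsymbol q(s_k\boldsymbol w)$ and $p_k=m(s_k\boldsymbol w)$. For $k\ge n$, the number $u_k=nx_k-kp_k$ is $k$ times the utility of type $k$. For $n<k\le N$, type $k-1$ gains nothing by reporting type $k$. Multiplying this instance of (IC) by $k-1$ gives

$$u_{k-1}\ \ge\ nx_k-(k-1)p_k\ =\ u_k+p_k .$$

As $p_1=\dots=p_n$, we obtain

$$\sum_{k=1}^Np_k\ \le\ np_n+\sum_{k=n+1}^N(u_{k-1}-u_k)\ =\ nx_n-u_N\ \le\ n|\boldsymbol w|,$$

where the last step holds because $x_n\le|\boldsymbol w|$ by (Inv) and $u_N\ge0$ by (IR). $\square$

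## 4. Optimality Results

We now allow any $I,J\ge1$ and recall the mechanism of Koçyiğit et al. (2024). For each item $j$, the seller draws a reserve price $\tilde r_j$ with density $1/r$ on $[\overline v^\star_j/e,\overline v^\star_j]$. Let $h_j(\boldsymbol v)$ be a highest bidder for item $j$, with ties broken by any Borel rule based on the bids for this item. Given the reserve price $r_j$, define the allocation and the price of bidder $i$ as

$$a^i_j(\boldsymbol v,r_j)=\mathbb 1_{i=h_j(\boldsymbol v)\text{ and }v^i_j\ge r_j}\qquad\text{and}\qquad \pi^i_j(\boldsymbol v^{-i},r_j)=\max\Big\{r_j,\ \max_{\ell\ne i}v^\ell_j\Big\}.$$

Averaging over the reserve prices yields the separable mechanism

$$(q^\star)^i_j(\boldsymbol v)=\mathbb E\big[a^i_j(\boldsymbol v,\tilde r_j)\big],\qquad (m^\star)^i(\boldsymbol v)=\sum_{j\in\mathcal J}\mathbb E\big[a^i_j(\boldsymbol v,\tilde r_j)\,\pi^i_j(\boldsymbol v^{-i},\tilde r_j)\big].\tag{2}$$

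**Proposition 1.** *The mechanism (2) is feasible, and $\mathrm{Reg}(\boldsymbol q^\star,\boldsymbol m^\star)\le S/e$.*

*Proof.* Fix the reserve prices. Bidder $i$ cannot influence $\pi^i_j$, so no report earns him more than $(v^i_j-\pi^i_j)^+$ from item $j$. A truthful report earns exactly this amount, because it wins if $v^i_j>\pi^i_j$ and loses if $v^i_j<\pi^i_j$. This gives (IC) and (IR), while (Inv) holds because each item has at most one winner. All three constraints are linear and thus survive averaging.

Next, fix a scenario $\boldsymbol v$ and put $y_j=\max_{i\in\mathcal I}v^i_j\le\overline v^\star_j$. Whenever $\tilde r_j\le y_j$, item $j$ is sold for at least $\tilde r_j$. Its expected revenue is therefore at least

$$\int_{\overline v^\star_j/e}^{\overline v^\star_j}r\,\mathbb 1_{r\le y_j}\,\frac{\mathrm dr}{r}\ =\ \big(y_j-\overline v^\star_j/e\big)^+\ \ge\ y_j-\overline v^\star_j/e .$$

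Summing over the items proves the claim. $\square$

We can now prove the main theorem.

**Theorem 1 (Koçyiğit et al. 2024).** *For all $I,J\ge1$ and all upper bounds $\overline v^i_j>0$, the separable mechanism (2) is optimal in (MDP), and $z^\star=\sum_{j\in\mathcal J}\overline v^\star_j/e$.*

*Proof.* By Proposition 1, it suffices to show that $\mathrm{Reg}(\boldsymbol q,\boldsymbol m)\ge S/e$ for every $(\boldsymbol q,\boldsymbol m)\in\mathcal X$. For each item $j$, choose a bidder $i(j)$ whose upper bound equals $\overline v^\star_j$, and define $\boldsymbol w^i\in\mathcal V^i$ by

$$w^i_j=\overline v^\star_j\,\mathbb 1_{i=i(j)},\qquad\text{so that}\qquad\sum_{i\in\mathcal I}|\boldsymbol w^i|=S.\tag{3}$$

Fix $1\le n\le N$. We average the regret over the $N^I$ scenarios

$$\boldsymbol v=(s_{k^1}\boldsymbol w^1,\dots,s_{k^I}\boldsymbol w^I),\qquad (k^1,\dots,k^I)\in\{1,\dots,N\}^I.$$

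The highest value for item $j$ is $s_{k^{i(j)}}\overline v^\star_j$. Hence the average of $\sum_j\max_iv^i_j$ equals $\frac SN\sum_{k=1}^Ns_k$.

When the other bidders' reports are fixed, bidder $i$ faces a feasible single-bidder mechanism. By Lemma 1, his payment averaged over $k^i$ is at most $\frac nN|\boldsymbol w^i|$, whatever the other indices are. Hence the average revenue is at most $\frac nNS$.

The worst-case regret is at least the average regret, and so

$$\mathrm{Reg}(\boldsymbol q,\boldsymbol m)\ \ge\ \frac SN\Big(\sum_{k=1}^Ns_k-n\Big)\ =\ S\,\frac nN\sum_{k=n+1}^N\frac1k\ \ge\ S\,\frac nN\log\frac{N+1}{n+1}.$$

For $N=\lfloor en\rfloor$ and $n\to\infty$, the right-hand side tends to $S/e$. $\square$

The proof of the main theorem is now complete. As a by-product, Lemma 1 also recovers the worst-case distribution of Zhang (2022). Let $\mathbb P^\star$ be the law of the scenario $\tilde{\boldsymbol v}^i=\boldsymbol w^i/\max\{1,\tilde t^i\}$, $i\in\mathcal I$, where the $\boldsymbol w^i$ are as in (3) and the $\tilde t^i$ are independent and uniform on $[0,e]$. For any distribution $\mathbb P$ on $\mathcal V$, write

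$$z(\boldsymbol m,\mathbb P)=\mathbb E_{\mathbb P}\Big[\sum_{j\in\mathcal J}\max_{i\in\mathcal I}\tilde v^i_j-\sum_{i\in\mathcal I}m^i(\tilde{\boldsymbol v})\Big].$$

**Corollary 1 (Nash Equilibrium).** *For every distribution $\mathbb P$ on $\mathcal V$ and every $(\boldsymbol q,\boldsymbol m)\in\mathcal X$,*

$$z(\boldsymbol m^\star,\mathbb P)\ \le\ S/e\ \le\ z(\boldsymbol m,\mathbb P^\star).$$

*In particular, the mechanism (2) and $\mathbb P^\star$ form a saddle point.*

*Proof.* The first inequality follows from Proposition 1. For the second, fix a bidder $i$ and the other bidders' reports. Let $x(t)$ and $p(t)$ be the values of $\boldsymbol w^i\cdot\boldsymbol q^i$ and $m^i$ when he reports $\boldsymbol w^i/\max\{1,t\}$. For $t,t'\ge1$, (IC) reads $x(t)-tp(t)\ge x(t')-tp(t')$. Adding the same inequality with $t$ and $t'$ exchanged gives $(t'-t)(p(t)-p(t'))\ge0$. As $p$ is constant on $[0,1]$, it is non-increasing and hence Riemann integrable on $[0,e]$. Lemma 1 thus yields

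$$\int_0^ep(t)\,\mathrm dt=\lim_{n\to\infty}\frac1n\sum_{k=1}^{\lfloor en\rfloor}p(k/n)\le|\boldsymbol w^i|.$$

Payments are bounded above by (IR) and (Inv), so Tonelli's theorem shows that the expected revenue under $\mathbb P^\star$ is at most $S/e$. The expectation of $\sum_j\max_i\tilde v^i_j$ is $\frac Se\int_0^e\mathrm dt/\max\{1,t\}=2S/e$, and the claim follows. $\square$

**Remark 1.** If the bidders are symmetric, that is, if $\overline v^i_j=\overline v^\star_j$ for all $i$ and $j$, then (3) may assign all items to any one bidder. The lower bound in Corollary 1 holds for each of the $I$ resulting distributions, and therefore for their uniform mixture. This mixture is nature's equilibrium strategy in Koçyiğit et al. (2024, Theorem 5).

## 5. Concluding Remarks

We proved the minimax regret optimality of separate second price auctions with random reserve prices directly from the constraints of (MDP). The work done in earlier proofs by linear programming duality or by Myerson's theory is done here by the inequality $p_k\le u_{k-1}-u_k$. For each bidder and each profile of his competitors, the lower bound uses only the incentive constraints from one type to the next lower one, individual rationality at the lowest type, and the inventory constraint at the highest type. It does not settle the restriction of (MDP) to deterministic mechanisms with asymmetric bidders, which Koçyiğit et al. (2024) leave open.
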